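# Minimax Identification of Bilinear Dynamical Systems, With and Without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear system with $n$ states and $m$ inputs is described by $m+1$ matrices. We determine how accurately each of them can be learned from one trajectory of length $T$ with Gaussian inputs and noise. The known spectral-norm guarantee is of order $\sqrt{n(m+1)/T}$, up to logarithms, and requires marginal mean-square stability. We show that the minimax error at confidence $1-\delta$ is of order $\sqrt{(n+\log((m+1)/\delta))/T}$. For marginally mean-square stable systems, a recursive estimator attains this rate with an absolute constant once $T$ exceeds $n(m+1)$ by logarithmic factors. A second estimator uses the noise variance and needs no stability. After a polynomial number of samples, it attains the same rate for every bilinear system, multiplied by the mean-square gain of one step. We also prove a matching lower bound for the rate.

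## I. Introduction

Bilinear models are the simplest state-space models in which the input multiplies the state, and they have a long history in engineering and the life sciences [1]. Sattar, Oymak and Ozay [2] gave the first finite-sample guarantee for learning such a model from one trajectory. Under marginal mean-square stability, they showed that least squares recovers each of the $m+1$ state matrices with error $\tilde O(\sqrt{n(m+1)/T})$. This paper shows that both the factor $m+1$ and the stability assumption can be removed.

The analysis in [2] builds on the small-ball method for linear systems [3]. Later work on bilinear systems treats independent samples [4], partial observations [5], and bounded noise, where set-membership estimation exploits the boundary of the noise support [6]. The recent tutorial [7] develops the least-squares theory further and notes that the optimal dependence on the dimensions is not well understood. To our knowledge, no earlier result for the model of [2] removes the polynomial dependence of the error on $m$, or covers all unstable systems. There are obstacles to both. In adaptively collected regressions, logarithmic losses can be unavoidable [8], and the error in a few coordinates can grow with the number of adaptive nuisance coordinates [9]. For explosive systems, least squares can be inconsistent even when $m=0$ [10].

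Our contributions are as follows. (i) Under a growth condition implied by the assumptions of [2], we estimate all state matrices with error $O(\sqrt{(n+\log((m+1)/\delta))/T})$. The bound contains no system constant and no $\log T$. (ii) When the noise variance is known, we obtain this rate for all systems of bounded one-step gain, including those whose states grow exponentially. (iii) We prove that the rate is minimax optimal, and that the trajectory length required in (i) is optimal up to logarithms.

Several ingredients come from earlier work. The first estimator combines uncertainty weighting [11], doubly robust pseudo-outcomes [12], and martingale estimating equations [8], [13], with innovations as instruments as in [14]. The second applies score matching [15] to Besag's conditionally independent sites [16], with a divergence correction in the spirit of [17]. Its analysis uses the small-ball argument of [18] and a finite-dimensional form of the change-of-variables method for Gaussian divergences [19].

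## II. Preliminaries and Problem Setup

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho(\cdot)$ is the spectral radius. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide only such constants. We write $(a;b)$ for vertical concatenation. Throughout, $\delta\in(0,1/4]$ and
$$q=m+1,\qquad d=nq,\qquad \ell=\log(T/\delta),\qquad n_\delta=n+\log(q/\delta).$$

### A. Bilinear dynamical systems

We observe $u_0,\dots,u_T\in\mathbb R^m$ and $x_0,\dots,x_{T+1}\in\mathbb R^n$, where
$$x_{t+1}=A_0x_t+\sum_{k=1}^m u_{t,k}A_kx_t+w_{t+1}.$$

**Assumption 1.** The vectors $u_t\sim\mathcal N(0,\sigma_u^2I_m)$, $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ and $x_0$ are mutually independent.

Divide the states by $\sigma_w$ and the inputs by $\sigma_u$, and replace $A_k$ by $\sigma_uA_k$ for $k\ge1$. We use these units from now on, so $\sigma_u=\sigma_w=1$. With $g_t=(1;u_t)$, indexed from $0$ to $m$, the model and the loss of [2] become
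$$x_{t+1}=M_tx_t+w_{t+1},\qquad M_t=\sum_{k=0}^m g_{t,k}A_k,\qquad \mathrm{err}=\max_{0\le k\le m}\|\hat A_k-A_k\|. \tag{1}$$

We also consider *gated inputs*, which follow Assumption 1 except that $u_t=0$ whenever $t\equiv2\pmod 4$.

### B. The estimators

The first estimator runs $q$ regressions of dimension $n$ with a common Gram matrix. It then refines their output, using the prediction residual as an instrument for the state.

> **Algorithm 1 (recursion and instrumental refinement).**
>
> 1. Set $\kappa=\sqrt{d/T}$, $\tau=\kappa/(q\ell)$, $B_{1,k}=0$ and $V_1=\|x_1\|^2e^{-\tau T/(10^4n)}I$. Set $\gamma_{t,0}=1$ and $\gamma_{t,k}=\sqrt{\pi/2}\,\mathrm{sign}(u_{t,k})$ for $k\ge1$.
> 2. For $t=1,\dots,T$, compute
> $$h_t=x_t^\top V_t^{-1}x_t,\qquad \omega_t=\min\{1,\tau/h_t\},\qquad V_{t+1}=V_t+\omega_tx_tx_t^\top,$$
> $$\hat x_{t+1}=\sum_kg_{t,k}B_{t,k}x_t,\qquad r_{t+1}=x_{t+1}-\hat x_{t+1},$$
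> $$B_{t+1,k}=B_{t,k}+\omega_t\gamma_{t,k}r_{t+1}x_t^\top V_{t+1}^{-1}.$$
> 3. Let $\mathcal I=\{T/2<t\le T:\ h_{t-1}\le\tau,\ \hat x_t^\top V_t^{-1}\hat x_t\le\tau/4\}$. Set $V=V_{T+1}$ and
> $$G=\sum_{t\in\mathcal I}x_tr_t^\top,\qquad H_k=\sum_{t\in\mathcal I}(B_{t,k}x_t+\gamma_{t,k}r_{t+1})r_t^\top,\qquad \chi=\kappa\Big\|\sum_{t\in\mathcal I}r_tr_t^\top\Big\|.$$
> 4. Output $\hat A_k=(H_kG^\top+\chi B_{T+1,k}V)(GG^\top+\chi V)^{-1}$.

Rescaling all states leaves the output unchanged, so Algorithm 1 does not need $\sigma_w$. With rank-one inverse updates, it takes $O(n^2qT)$ arithmetic operations when $T\ge n$.

The second estimator uses the law of $x_t$ given the inputs and both neighboring states. Let $\psi_t$ list the orthonormal Hermite polynomials of degree at most two in $u_t$:
$$1,\qquad u_{t,k},\qquad u_{t,k}u_{t,l}\ (k<l),\qquad (u_{t,k}^2-1)/\sqrt2 .$$
For gated inputs, set $\psi_t=1$ instead. For $t\equiv2\pmod4$, define
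$$\phi_t=(g_{t-1}\otimes x_{t-1};\ \psi_t\otimes x_t;\ \psi_t\otimes x_{t+1})\in\mathbb R^p,\qquad J_t=(0;\ \psi_t\otimes I_n;\ 0)\in\mathbb R^{p\times n}.$$
Here $p\le3nq^2$, and $p\le3d$ for gated inputs. The negative gradient of the conditional log-density of $x_t$ is
$$(I+M_t^\top M_t)x_t-M_{t-1}x_{t-1}-M_t^\top x_{t+1}=\Theta\phi_t, \tag{2}$$
where $\Theta$ is a fixed matrix whose first $d$ columns are $-[A_0\ \cdots\ A_m]$.

For a set $\mathcal J$ of such times, let $\Sigma=\sum_{t\in\mathcal J}\phi_t\phi_t^\top$ and
$$\hat\Theta(\mathcal J)=\sum_{t\in\mathcal J}J_t^\top\Big[(1-\phi_t^\top\Sigma^{-1}\phi_t)\Sigma^{-1}-\Sigma^{-1}\phi_t\phi_t^\top\Sigma^{-1}\Big]. \tag{3}$$
Set $\hat\Theta=0$ if $\Sigma$ is singular. The first $d$ columns of $-\hat\Theta(\mathcal J)$ are the *estimates from $\mathcal J$*.

> **Algorithm 2 (corrected score matching, $\sigma_w$ known).**
>
> 1. Let $N=\lfloor T/8\rfloor$, $\mathcal T_1=\{2,6,\dots,4N-2\}$ and $\mathcal T_2=4N+\mathcal T_1$.
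> 2. Compute the estimates $A_k'$ from $\mathcal T_1$. For gated inputs, output them.
> 3. Otherwise, let $\mathcal J$ consist of the $\lceil N/2\rceil$ times in $\mathcal T_2$ at which $M_t'=\sum_kg_{t,k}A_k'$ has the smallest norm. Output the estimates from $\mathcal J$.

### C. Growth of the state

For Algorithm 1 we replace stability by the following condition. The algorithm does not need to know $K$.

**Assumption 2.** The number $K\ge1$ satisfies $\max_k\|A_k\|\le K$ and $\mathbb P(\max_{1\le t\le T}\|x_t\|>K)\le\delta/2$. We write $L=\log(KT/\delta)$.

Suppose $T\ge2$ and $\mathbb E\|x_t\|^2\le\Gamma$ for $1\le t\le T$. Then $K^2=2T\Gamma/\delta$ is admissible, by Markov's inequality and the bound $\sum_k\|A_k\|_F^2\le\mathbb E\|x_2\|^2$.

Marginal mean-square stability means $\rho(\tilde A)\le1$, where $\tilde A=\sum_kA_k\otimes A_k$. Under this condition and $\mathbb E\|x_0\|^2<\infty$, the bound $\Gamma$ can be taken polynomial in $T$ [2], [6]. In particular, let $\bar\Gamma$ be the second-moment bound in the main theorem of [2], and let $\Lambda=\log(\bar\Gamma/\delta)$. Then $\ell\le L\lesssim\Lambda$.

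### D. Concentration tools

We use the following standard facts.

- **(F1)** A Gaussian vector $X$ in a finite-dimensional normed space satisfies $\|X\|^2\le Cs\,\mathbb E\|X\|^2$ with probability at least $1-e^{-s}$, for $s\ge1$.
- **(F2)** The unit sphere in $\mathbb R^n$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^n$. The norm of a matrix is at most twice the maximum of its bilinear form over two $1/4$-nets [20].
- **(F3)** A nonzero, nonnegative polynomial $P$ of degree at most four in Gaussian variables satisfies $\mathbb P(P\le\epsilon\,\mathbb EP)\le C\epsilon^{1/4}$ [21].
- **(F4)** A class of sets defined by one inequality that is quadratic in a parameter $z\in\mathbb R^p$ has VC dimension $O(p)$ [22]. For $N$ independent observations, with probability at least $1-e^{-s}$, the count in every such set is within $C\sqrt{N(p+s)}$ of its expectation. This follows from symmetrization, the VC entropy bound [20] and bounded differences, none of which requires identical distributions.

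We also need a version of the matrix Freedman inequality [23] in which the increments need only be bounded along the realized path.

**Lemma 1.** *Let $X_j$ be adapted $n\times n$ matrices that are conditionally centered and conditionally square integrable. Fix $b,\nu,s>0$. With probability at least $1-2ne^{-s}$,*
$$\Big\|\sum_{j\le t}X_j\Big\|\le2\sqrt{\nu s}+bs$$
*for every $t$ at which $\max_{j\le t}\|X_j\|\le b$ and both $\sum_{j\le t}\mathbb E_{j-1}X_jX_j^\top$ and $\sum_{j\le t}\mathbb E_{j-1}X_j^\top X_j$ have norm at most $\nu$.*

## III. Bilinear System Identification

We first bound the error of the recursion separately for each matrix. Let
$$D_{t,k}=A_k-B_{t,k},\qquad e_{t,k}=D_{t,k}x_t,\qquad P_{t,k}=D_{t,k}V_tD_{t,k}^\top+\sum_{j<t}\omega_je_{j,k}e_{j,k}^\top .$$

**Theorem 1 (Accuracy of the recursion).** *There are absolute constants $C_0,C_1$ with the following property. Suppose Assumptions 1 and 2 hold and*
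$$T\ge C_0\,n(m+1)L^2\ell^2. \tag{4}$$
*With probability at least $1-3\delta/4$, we have $\|P_{t,k}\|\le\beta:=C_1\sqrt{nT/q}$ for all $k$ and all $t\le T+1$.*

The refinement step turns this preliminary bound into the optimal one.

**Theorem 2 (Identification at the minimax rate).** *Suppose Assumptions 1 and 2 hold, and (4) holds with a sufficiently large absolute constant. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_{0\le k\le m}\|\hat A_k-A_k\|\le C\sqrt{\frac{n+\log((m+1)/\delta)}{T}}.$$

For the same loss, [2] states the bound $\sqrt{(d+\Lambda)/T}$ for $T\gtrsim d+\Lambda$. (The log-determinant in that proof is of a $d\times d$ matrix, so the argument as written gives $d\Lambda$ in place of $d+\Lambda$.) Theorem 2 improves the error under either reading, at the cost of logarithmic factors in the minimum length. Up to logarithms, the length needed for accuracy $\epsilon$ falls from $n(m+1)/\epsilon^2$ to $n(m+1)+n/\epsilon^2$.

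The next result places no condition on the growth of the state or on the law of $x_0$. Define the one-step gain $R$ by
$$R^2=1+\mathbb E\Big\|A_0+\sum_{k=1}^mu_kA_k\Big\|^2,\qquad u\sim\mathcal N(0,I_m).$$

**Theorem 3 (Identification without stability).** *Let $A_0,\dots,A_m$ be arbitrary. Suppose that either*

*(i) Assumption 1 holds and $T\ge C(n+\ell)(m+\ell)(m+R^2\ell)$, or*

*(ii) the inputs are gated and $T\ge C\big(n(m+1)+\log(1/\delta)\big)$.*

*With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\max_{0\le k\le m}\|\hat A_k-A_k\|\le CR^2\sqrt{\frac{n+\log((m+1)/\delta)}{T}}.$$

**Theorem 4 (Lower bounds).** *Let $x_0=0$ and fix any estimator.*

*(i) For either input design, there is a system with $\rho(\tilde A)\le1/4$ and $R^2\le5/4$ such that*
$$\mathbb P\big(\mathrm{err}\ge c\min\{1,\sqrt{n_\delta/T}\}\big)>\delta .$$

*(ii) Suppose Assumption 1 holds and $T<(n-1)q$. For every $b>0$, there is a system with $\tilde A^2=0$ and $\sup_t\mathbb E\|x_t\|^2\le n+64b^2nq^2$ such that $\mathbb P(\mathrm{err}\ge b)\ge1/2$.*

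By part (i), the error in Theorem 2 is optimal up to an absolute constant. The same holds for Theorem 3 when $R$ is bounded. By part (ii), condition (4) is necessary up to logarithmic factors when $n\ge2$.

### A. Proof of Theorem 1

Let $c_0=C_0^{-1/2}$, so that (4) reads $\kappa L\ell\le c_0$. In this proof, $C$ depends on neither $C_1$ nor $c_0$. We choose $C_1$ large and then $c_0$ small. We have $1\le\ell\le L$, $\tau\le1$, and
$$\beta=C_1\ell\tau T,\quad q\beta=C_1\kappa T,\quad q\tau\beta=\frac{C_1n}{\ell},\quad \tau T\ge\frac{nL}{c_0},\quad \kappa T\ge\frac{nL\ell}{c_0}. \tag{5}$$

We work on the event $\max_{1\le t\le T}\|x_t\|\le K$. We discard six further events here and five in the next proof. Each has probability at most $\delta/50$, including the union over $t$ or $k$. Lemma 1 is always used with $s=C\ell$.

Let $\mathcal F_t=\sigma(x_0,\dots,x_t,u_0,\dots,u_{t-1})$, with conditional expectation $\mathbb E_t$. Define
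$$f_{t+1}=\sum_kg_{t,k}e_{t,k},\qquad \xi_{t,k}=\gamma_{t,k}r_{t+1}-e_{t,k}.$$
Then $r_{t+1}=w_{t+1}+f_{t+1}$. Given $\mathcal F_t$, the vector $f_{t+1}$ is Gaussian with second-moment matrix $\sum_ke_{t,k}e_{t,k}^\top$. Since $\mathbb E\gamma_{t,k}g_{t,l}=\mathbf 1\{k=l\}$ and $\gamma_{t,k}^2\le2$,
$$\mathbb E_t\xi_{t,k}=0,\qquad \mathbb E_t\xi_{t,k}\xi_{t,k}^\top\preceq2\,\mathbb E_tr_{t+1}r_{t+1}^\top .$$

*(a) Gaussian estimates:* The bound on the Gaussian density, (F1), and the usual norm bound for a Gaussian matrix allow us to assume that, for all relevant $t$,
$$\|x_1\|\ge\frac{\delta}{50},\quad \|w_t\|^2\le Cn\ell,\quad \|f_{t+1}\|^2\le C\ell\sum_k\|e_{t,k}\|^2,\quad \Big\|\sum_{t\le T+1}w_tw_t^\top\Big\|\le CT. \tag{6}$$

*(b) One step of the recursion:* Drop the index $k$. Expanding the update gives
$$\begin{aligned}D_{t+1}V_{t+1}D_{t+1}^\top={}&D_tV_tD_t^\top+\omega_te_te_t^\top-\omega_t\gamma_t(r_{t+1}e_t^\top+e_tr_{t+1}^\top)\\&+\omega_t^2\gamma_t^2(x_t^\top V_{t+1}^{-1}x_t)\,r_{t+1}r_{t+1}^\top .\end{aligned}$$
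Substituting $\gamma_tr_{t+1}=\xi_t+e_t$ in the cross term and using $\omega_th_t\le\tau$, we obtain
$$P_{t+1}\preceq P_t-\omega_t(\xi_te_t^\top+e_t\xi_t^\top)+2\tau\omega_tr_{t+1}r_{t+1}^\top . \tag{7}$$

*(c) Induction:* The thresholds $b,\nu$ below are deterministic and independent of $t$. We can therefore discard the exceptional events of Lemma 1 first and argue along a fixed path.

By (5), $\|P_{1,k}\|\le K^4e^{-L/(10^4c_0)}\le1\le\beta$. Suppose $\|P_{j,k}\|\le\beta$ for all $j\le t$ and all $k$. Then, for $j\le t$,
$$\omega_j\|e_{j,k}\|^2\le\omega_jh_j\beta\le\tau\beta,\qquad \Big\|\sum_{j\le t}\omega_je_{j,k}e_{j,k}^\top\Big\|\le2\beta . \tag{8}$$
Summing over $k$ and using (5) and (6) gives
$$\omega_j\mathbb E_j\|f_{j+1}\|^2\le\frac{C_1n}{\ell},\quad \omega_j\|f_{j+1}\|^2\le CC_1n,\quad \Big\|\sum_{j\le t}\omega_j\mathbb E_jf_{j+1}f_{j+1}^\top\Big\|\le2C_1\kappa T. \tag{9}$$

Every Gaussian vector $f$, centered or not, satisfies $\mathbb E[\|f\|^2ff^\top]\preceq3\,\mathbb E\|f\|^2\,\mathbb Eff^\top$. This follows from Cauchy–Schwarz and the scalar bound $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hence Lemma 1 applies to $\omega_j(f_{j+1}f_{j+1}^\top-\mathbb E_jf_{j+1}f_{j+1}^\top)$ with $b=CC_1n$ and $\nu=6C_1^2n\kappa T/\ell$. Since $n\ell\le\kappa T$, it yields
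$$\Big\|\sum_{j\le t}\omega_jf_{j+1}f_{j+1}^\top\Big\|\le CC_1\kappa T\le T. \tag{10}$$
By (6), (9) and (10), both $\sum_{j\le t}\omega_jr_{j+1}r_{j+1}^\top$ and $\sum_{j\le t}\omega_j\mathbb E_jr_{j+1}r_{j+1}^\top$ have norm at most $CT$.

Now consider the martingale increments $\omega_j\xi_{j,k}e_{j,k}^\top$. By (8) and (9), their two predictable variations have norms at most $C\tau\beta T$ and $CC_1n\beta\le C\tau\beta T$. Their squared norms are at most $CC_1n\ell\tau\beta$. Since $T\ge C_1n\ell^2$, Lemma 1 bounds the norm of their sum by
$$C\sqrt{\ell\tau T\beta}=C\beta/\sqrt{C_1}.$$
Summing (7) gives
$$\|P_{t+1,k}\|\le1+C\beta/\sqrt{C_1}+C\tau T\le\beta$$
for $C_1$ large enough. This closes the induction. ∎

### B. Proof of Theorem 2

We continue on the event constructed above, where (6) holds and (8)–(10) hold with $t=T$. The constant $C_1$ is now absorbed into $C$, and we may decrease $c_0$ further.

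*(a) The selected times:* Let $\mathcal B=\{t\le T:h_t>\tau/16\}$. Since $\det V_{t+1}=(1+\min\{h_t,\tau\})\det V_t$,
$$\frac{\tau|\mathcal B|}{32}\le n\log\Big(1+\frac{TK^2}{\|V_1\|}\Big)\le\frac{\tau T}{10^4}+CnL .$$
Thus $|\mathcal B|\le T/100$ by (5).

For a fixed unit vector $v$, we have $\mathbb P(|v^\top x_t|\ge1/2\mid\mathcal F_{t-1})\ge0.6$. Apply Azuma's inequality on a $1/(4K)$-net, whose log-cardinality is at most $CnL$. It follows that for every unit $v$, at least $T/4$ of the times $t\le T/2$ satisfy $|v^\top x_t|\ge1/4$. As $\omega_t=1$ outside $\mathcal B$, we get $V_t\succeq cTI$ for all $t>T/2$.

If $t>T/2$ and $h_{t-1}\le\tau$, then (5), (6) and (9) give
$$\|r_t\|^2\le Cn\ell,\qquad r_t^\top V_t^{-1}r_t\le Cn\ell/T\le\tau/16. \tag{11}$$
Apply the triangle inequality to $x_t=\hat x_t+r_t$ in the norm defined by $V_t^{-1}$. It shows that $\omega_{t-1}=\omega_t=1$ for every $t\in\mathcal I$. It also shows that a time $t>T/2$ belongs to $\mathcal I$ whenever $t-1,t\notin\mathcal B$. Hence $|\mathcal I|\ge0.48T$.

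Membership of $t$ in $\mathcal I$ is determined by $\mathcal F_{t-1}$ and $u_{t-1}$, which are independent of $w_t$. Lemma 1, with $b=Cn\ell$ and $\nu=CnT$, therefore applies to $\mathbf 1\{t\in\mathcal I\}(w_tw_t^\top-I)$. Together with (10), this gives
$$\sum_{\mathcal I}w_tw_t^\top\succeq0.4TI,\qquad \sum_{\mathcal I}f_tf_t^\top\preceq C\kappa TI,\qquad \sum_{\mathcal I}x_tx_t^\top\preceq V. \tag{12}$$
In particular, using (6), $\|\sum_{\mathcal I}r_tr_t^\top\|\asymp T$ and $\chi\asymp\kappa T$.

*(b) Strength of the instrument:* Let $\mu_t=x_t-w_t=M_{t-1}x_{t-1}$. For a unit vector $v$, set
$$Q(v)=\sum_{\mathcal I}\Big[(v^\top\mu_t)(v^\top w_t)+\frac\kappa2(v^\top\mu_t)^2\Big].$$
Successive conditioning gives $\mathbb Ee^{-\kappa Q(v)}=1$. On our event, $Q$ is a quadratic form of norm at most $CK^2T^2$. Markov's inequality on a $(KT)^{-2}$-net therefore yields
$$Q(v)\ge-CnL/\kappa\ge-T/10\qquad\text{for all unit }v.$$
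The last step uses $nL/\kappa=\kappa LT/q\le c_0T$.

By (6) and (12), $\sum_{\mathcal I}(v^\top\mu_t)^2\le2v^\top Vv+CT$. Consequently,
$$\begin{aligned}v^\top Gv&=\sum_{\mathcal I}\big[(v^\top w_t)^2+(v^\top\mu_t)(v^\top w_t)+(v^\top x_t)(v^\top f_t)\big]\\&\ge0.3T-\kappa v^\top Vv-C\kappa T-\sqrt{C\kappa T\,v^\top Vv}\\&\ge T/5-C\kappa\,v^\top Vv .\end{aligned}$$
For each unit $v$, either $\|G^\top v\|\ge T/10$ or $\kappa v^\top Vv\ge cT$. Hence
$$S:=GG^\top+\chi V\succeq cT^2I. \tag{13}$$

*(c) Noise in the estimating equation:* We have $B_{t,k}x_t+\gamma_{t,k}r_{t+1}=A_kx_t+\xi_{t,k}$. Therefore $H_k=A_kG+\Xi_k+\Xi_k'$, where
$$\Xi_k=\sum_{\mathcal I}\gamma_{t,k}w_{t+1}r_t^\top,\qquad \Xi_k'=\sum_{\mathcal I}(\gamma_{t,k}f_{t+1}-e_{t,k})r_t^\top .$$
For unit vectors $v,a$, successive conditioning gives
$$\mathbb E\exp\Big(\theta v^\top\Xi_ka-\theta^2\sum_{\mathcal I}(a^\top r_t)^2\Big)\le1 .$$
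Take $\theta=\sqrt{n_\delta/T}$ and a union bound over $k$ and two $1/4$-nets. Since $\|\sum_{\mathcal I}r_tr_t^\top\|\lesssim T$, this gives $\max_k\|\Xi_k\|\lesssim\sqrt{n_\delta T}$.

The summands of $\Xi_k'$ are conditionally centered given $\mathcal F_t$. By (8), (9) and (11), their norms are at most $Cn\sqrt\ell$. Their two predictable variations have norms at most
$$Cn\ell\cdot\kappa T\qquad\text{and}\qquad C(n/\ell)\cdot T .$$
Both are $O(nT/\ell)$, because $\kappa\ell^2\le1$. Lemma 1 gives
$$\max_k\|\Xi_k'\|\lesssim\sqrt{nT}+n\ell^{3/2}\lesssim\sqrt{nT}.$$

*(d) Conclusion:* The estimation error is
$$\hat A_k-A_k=\big[(\Xi_k+\Xi_k')G^\top-\chi D_{T+1,k}V\big]S^{-1}.$$
By (13), both $\|G^\top S^{-1}\|$ and $\|\sqrt\chi\,V^{1/2}S^{-1}\|$ are at most $\|S^{-1/2}\|\lesssim1/T$. Theorem 1 gives
$$\chi\|D_{T+1,k}V^{1/2}\|^2\lesssim\kappa T\beta\lesssim nT .$$
Combining these bounds with (c) proves $\|\hat A_k-A_k\|\lesssim\sqrt{n_\delta/T}$ for every $k$. ∎

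### C. Proof of Theorem 3

We discard a bounded number of events, each with probability at most a small constant times $\delta$. In both cases of the theorem, $N\ge C(p+\log(1/\delta))$.

*(a) Excitation:* Let $\mathcal T$ be $\mathcal T_1$ or $\mathcal T_2$. We claim that, outside such exceptional events,
$$\sum_{t\in\mathcal J}\phi_t\phi_t^\top\succ\alpha I,\quad \alpha=\frac{cN}{R^2},\qquad\text{for all }\mathcal J\subseteq\mathcal T\text{ with }|\mathcal J|\ge N/2. \tag{14}$$

For a unit vector $z\in\mathbb R^p$, write
$$z^\top\phi_t=a_t(z)^\top(x_{t-1};x_t;x_{t+1}).$$
The vector $a_t(z)$ is linear in $z$ and has degree at most two in $(u_{t-1},u_t)$. Orthonormality gives $\mathbb E\|a_t(z)\|^2=1$.

By (F3), $\|a_t(z)\|\ge c_1$ with probability at least $0.99$, for an absolute $c_1>0$. By Markov's inequality, $1+\sum_{|j-t|\le1}\|M_j\|^2\le300R^2$ with probability at least $0.99$. The input triples $(u_{t-1},u_t,u_{t+1})$ are independent across $t\in\mathcal T$. By (F4) and Hoeffding's inequality, simultaneously for all $z$, at least $0.9N$ times satisfy both conditions.

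Now condition on the inputs and on $x_0,x_4,x_8,\dots$. The triples $(x_{t-1};x_t;x_{t+1})$, $t\in\mathcal T$, become independent Gaussian vectors. The precision matrix of each has quadratic form
$$\|y_1\|^2+\|y_2-M_{t-1}y_1\|^2+\|y_3-M_ty_2\|^2+\|M_{t+1}y_3\|^2 .$$
At a time satisfying both conditions, this matrix has norm at most $600R^2$. So $z^\top\phi_t$ has conditional variance at least $c_1^2/(600R^2)$. Whatever its mean, $|z^\top\phi_t|\ge c_2/R$ with conditional probability at least $0.9$.

A conditional application of (F4) shows that, for all unit $z$, this inequality holds at $3N/4$ or more times. Every admissible $\mathcal J$ contains at least $N/4$ of them. This proves (14).

*(b) An exponential moment bound:* Condition on the inputs and on all states with times outside $\mathcal T$. Let $\mathcal J\subseteq\mathcal T$ and unit vectors $v\in\mathbb R^n$, $a\in\mathbb R^p$ be determined by this information. Put
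$$\psi_*=\max_{\mathcal J}\|\psi_t\|,\qquad \Psi=\Big\|\sum_{\mathcal J}\psi_t\psi_t^\top\Big\|,$$
and let $\eta\ge1+\max_{\mathcal J}\|M_t\|^2$. We show that, for $0\le\theta\le\alpha/(4\psi_*)$, the conditional expectation satisfies
$$\mathbb E\Big[\mathbf 1\{\Sigma\succ\alpha I\}\,e^{\theta v^\top(\Theta-\hat\Theta(\mathcal J))a}\Big]\le\exp\Big(\frac{\theta^2\eta}{2\alpha}+\frac{4\theta^2\Psi}{\alpha^2}\Big). \tag{15}$$

Condition further on the states at times in $\mathcal T\setminus\mathcal J$, and on the components of $x_t$ orthogonal to $v$ for $t\in\mathcal J$. The remaining variable $y=(v^\top x_t)_{t\in\mathcal J}$ has a product Gaussian density $\pi$. By (2), for every vector $\zeta$,
$$\log\frac{\pi(y-\zeta)}{\pi(y)}=\sum_{\mathcal J}\zeta_t\,v^\top\Theta\phi_t-\frac12\sum_{\mathcal J}(1+\|M_tv\|^2)\zeta_t^2 . \tag{16}$$

Let $\Phi$ have rows $\phi_t^\top$, and let $J$ have rows $(J_tv)^\top$. Then $\Phi(y)=\Phi(0)+\mathrm{diag}(y)J$ and $\|J\|^2=\Psi$. On the open set $\mathcal O=\{y:\Sigma(y)\succ\alpha I\}$, define
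$$Z(y)=\Phi\Sigma^{-1}a,\qquad \Pi=\Phi\Sigma^{-1}\Phi^\top .$$
We have $\Phi^\top Z=a$, and both $\|Z\|$ and $\|\Phi\Sigma^{-1}\|$ are at most $\alpha^{-1/2}$.

Take $y,y'\in\mathcal O$, use primes for quantities evaluated at $y'$, and set $\Delta=\Phi'-\Phi$. Splitting $Z'-Z$ along the range of $\Pi'$ and its orthogonal complement gives
$$Z'-Z=(I-\Pi')\Delta\Sigma^{-1}a-\Phi'(\Sigma')^{-1}\Delta^\top Z .$$
Since $\|\Delta\|\le\psi_*\|y'-y\|$, the map $Z$ is $(2\psi_*/\alpha)$-Lipschitz on $\mathcal O$. This does not require $\mathcal O$ to be convex. The same identity gives the Jacobian
$$\nabla Z=(I-\Pi)\,\mathrm{diag}(J\Sigma^{-1}a)-\Phi\Sigma^{-1}J^\top\mathrm{diag}(Z).$$
It follows that $\|\nabla Z\|_F\le2\sqrt\Psi/\alpha$. Comparison with (3) shows that
$$\operatorname{tr}\nabla Z=v^\top\hat\Theta(\mathcal J)a .$$

By the restriction on $\theta$, the map $\theta Z$ is $1/2$-Lipschitz. Thus $y\mapsto y-\theta Z(y)$ is smooth and injective on $\mathcal O$.

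For any square matrix $X$ with $\|X\|\le1/2$,
$$\det(I-X)\ge\exp(-\operatorname{tr}X-\|X\|_F^2).$$
To see this, expand $\log\det(I-X)$ and use $|\operatorname{tr}X^j|\le2^{2-j}\|X\|_F^2$ for $j\ge2$.

The change-of-variables formula and (16) now give
$$\begin{aligned}1&\ge\int_{\mathcal O}\pi(y-\theta Z)\det(I-\theta\nabla Z)\,dy\\&\ge\int_{\mathcal O}\pi(y)\exp\Big(\theta v^\top(\Theta-\hat\Theta)a-\frac{\theta^2\eta}{2\alpha}-\frac{4\theta^2\Psi}{\alpha^2}\Big)\,dy .\end{aligned}$$
This proves (15).

*(c) A bound for one block:* Suppose in addition that
$$\Psi\lesssim N,\qquad \eta\ge R^2,\qquad N\ge C(n+s)\psi_*^2 .$$
Then $\theta=\sqrt{(n+s)N}/(R\sqrt\eta)$ is admissible in (15), whose right side is at most $e^{C(n+s)}$.

Let $U\in\mathbb R^{p\times n}$ have orthonormal columns and be determined by the inputs. Apply Markov's inequality over $1/4$-nets for $v$ and for the unit vectors $a$ in the range of $U$. Outside an event of conditional probability $e^{-s}$, the condition $\Sigma\succ\alpha I$ implies
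$$\|(\hat\Theta(\mathcal J)-\Theta)U\|\le CR\sqrt{\frac{\eta(n+s)}{N}}. \tag{17}$$
Both nets lie in spaces of dimension $n$, which is why $p$ does not appear.

*(d) Gated inputs:* For $\mathcal J=\mathcal T_1$ we have $\psi_*=1$, $\Psi=N$ and $M_t=A_0$. Jensen's inequality allows $\eta=R^2$. Apply (14) and (17) with $s=\log(Cq/\delta)$, letting $U$ select each of the $q$ matrices in turn. This proves case (ii).

*(e) Gaussian inputs:* We have $\|\psi_t\|^2=1+\|u_t\|^2+\frac12\|u_tu_t^\top-I\|_F^2$. By (F1), we may therefore assume that for all $t\le T$,
$$\|g_t\|^2\lesssim m+\ell,\qquad \|\psi_t\|\lesssim m+\ell,\qquad \|M_t\|^2\lesssim R^2\ell .$$
Since $\mathbb E\psi_t\psi_t^\top=I$, the matrix Chernoff inequality [24], applied after truncation at this norm bound, gives
$$\Big\|\sum_{t\in\mathcal T_i}\psi_t\psi_t^\top\Big\|\lesssim N+\ell(m+\ell)^2\lesssim N,\qquad i=1,2.$$
The length assumption gives $N\ge C(n+\ell)\psi_*^2$, so (17) is available for $s\lesssim\ell$.

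First take $\mathcal J=\mathcal T_1$, $\eta=CR^2\ell$ and $s=C\ell$. For each $t\in\mathcal T_2$, use $U=(g_t\otimes I_n;0;0)/\|g_t\|$. A union bound and the length assumption give
$$\max_{t\in\mathcal T_2}\|M_t'-M_t\|\le CR^2\sqrt{\frac{\ell(m+\ell)(n+\ell)}{N}}\le R .$$

By the Markov and Hoeffding inequalities, at least $\lceil N/2\rceil$ times in $\mathcal T_2$ have $\|M_t\|\le2R$. Every time selected in step 3 of Algorithm 2 thus has $\|M_t'\|\le3R$, and hence $\|M_t\|\le4R$.

The selected set depends only on the inputs and on states before time $4N$. We may therefore apply (14) and (17) to it with $\mathcal T=\mathcal T_2$, $\eta=17R^2$ and $s=\log(Cq/\delta)$. A union bound over the $q$ matrices proves case (i). ∎

### D. Proof of Theorem 4

*(a) The rate:* Let $\mathcal V$ be a $1/2$-separated subset of the unit sphere with $|\mathcal V|\ge\max\{2,e^{cn}\}$. Fix a unit vector $z$ and set $\epsilon=\min\{1/2,c'\sqrt{n_\delta/T}\}$.

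Let $\mathbb P_0$ be the law of the data under the zero system. For $0\le k\le m$ and $v\in\mathcal V$, let $\mathbb P_{k,v}$ be the law when $A_k=\epsilon zv^\top$ and all other matrices vanish. These systems satisfy the stated bounds and are $\epsilon/2$-separated in the loss (1). Induction gives $\mathbb Ex_tx_t^\top\preceq2I$, so
$$\mathrm{KL}(\mathbb P_{k,v}\,\|\,\mathbb P_0)=\frac12\sum_{t=1}^T\mathbb E_{k,v}\|M_tx_t\|^2\le\epsilon^2T .$$

Suppose the error is less than $\epsilon/4$ with probability at least $1-\delta$ under every one of these systems. The success events are disjoint. Hence the success event of some $(k,v)$ has $\mathbb P_0$-probability at most $\delta/(q|\mathcal V|)$. Data processing for this event gives
$$\epsilon^2T\ge\frac34\log\frac{q|\mathcal V|}{\delta}-\log2\ge\frac13\log\frac{q|\mathcal V|}{\delta}\ge cn_\delta .$$
This is a contradiction when $c'$ is small.

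*(b) The trajectory length:* Let the last row of $A_k$ be $(a_k^\top,0)$, with $a_k\in\mathbb R^{n-1}$, and let its other rows vanish. Then $A_kA_l=0$ for all $k,l$, so $\tilde A^2=0$. With $a=(a_0;\dots;a_m)$, we have $\mathbb E\|x_t\|^2\le n+\|a\|^2$.

The first $n-1$ state coordinates are pure noise. The data therefore depend on $a\in\mathbb R^{(n-1)q}$ only through $T$ noisy linear measurements, whose design does not depend on $a$. Since $T<(n-1)q$, the design has a unit null vector $z$.

Draw $a\sim\mathcal N(0,16b^2qI)$. Given the data, $z^\top a$ still has law $\mathcal N(0,16b^2q)$. An error below $b$ would locate $z^\top a$ to within $b\sqrt q$, which has probability at most $1/5$. Markov's inequality gives $\mathbb P(\|a\|^2>64b^2nq^2)\le1/4$. Hence some $a$ with $\|a\|^2\le64b^2nq^2$ has $\mathbb P(\mathrm{err}\ge b)\ge1/2$. ∎

### E. Proof of Lemma 1

Let $\mathcal X_j=\begin{pmatrix}0&X_j\\X_j^\top&0\end{pmatrix}$ and $\theta=\min\{1/b,\sqrt{s/\nu}\}$. Define $Y_j=\min\{\theta\mathcal X_j,1\}$ by functional calculus. The scalar inequality $e^{\min\{x,1\}}\le1+x+x^2$ implies
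$$\log\mathbb E_{j-1}e^{Y_j}\preceq\theta^2\,\mathbb E_{j-1}\mathcal X_j^2 .$$
For symmetric matrices with $H$ fixed, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$ [23]. Hence
$$\operatorname{tr}\exp\sum_{j\le t}\big(Y_j-\theta^2\mathbb E_{j-1}\mathcal X_j^2\big)$$
is a nonnegative supermartingale starting at $2n$. By Ville's inequality, it stays below $e^s$ with probability at least $1-2ne^{-s}$.

At any $t$ satisfying the hypotheses, $Y_j=\theta\mathcal X_j$ for all $j\le t$. Therefore
$$\Big\|\sum_{j\le t}X_j\Big\|\le\theta\nu+s/\theta\le2\sqrt{\nu s}+bs .\qquad∎$$

## IV. Conclusions

Each state matrix of a bilinear system can be learned from one trajectory at the minimax rate $\sqrt{(n+\log((m+1)/\delta))/T}$. The number of inputs affects how long the trajectory must be before this rate applies, but enters the rate only logarithmically. With known noise variance and bounded one-step gain, the same rate holds without stability.

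Several questions remain open. For unstable systems with ungated inputs, our length requirement is quadratic in $m$. We have not shown that the factor $R^2$, or knowledge of $\sigma_w$, is necessary in Theorem 3. We also leave open whether least squares itself attains the rate of Theorem 2. The guarantees assume exact arithmetic, and we have not optimized the constants or tested the estimators numerically.
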